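# Is pure noise the worst case for the overfitting of multilayer perceptrons with ReLU hidden units?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network is commonly expected to overfit random labels more than labels that carry a signal. We examine this for least squares regression with a fixed multilayer perceptron (MLP), rectified linear (ReLU) units, bounded weights and Gaussian inputs. Overfitting is measured by the difference between the sum of square errors (SSE) of the true regression function and that of the fitted one. For Gaussian noise the expectation is correct to first order. Under divisibility conditions on the widths, we compute the overfitting of pure noise at every depth, with its exact constant, and show that no target exceeds it. For heavy-tailed noise of finite variance the expectation is false. A deep network of constant width $k$ has a critical tail index $k+1$ on pure noise, and $k+2$ when the target is a single ReLU unit. It then overfits the signal more than the noise, by a power of the sample size.

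*Keywords:* regression models, loss of identifiability, deep neural networks, ReLU functions, local entropy, heavy tails

## 1. Introduction

Networks that generalize well on real data can also fit random labels (Zhang et al. [19]). Rynkiewicz [16] proposed an asymptotic explanation for ReLU networks, under the sole moment assumption that the noise has finite variance. A complicated regression function occupies hidden units, whereas pure noise leaves them all free to overfit. His experiments compare these two situations. We ask whether the comparison is a theorem: *among all the regression functions that an MLP can represent, is the zero function the one that it overfits most?*

We observe independent copies $(X_t,Y_t)_{1\le t\le n}$ of
$$Y=f_0(X)+\varepsilon,\qquad X\sim\mathcal N(0,I_h),\quad h\ge2,$$
where $\varepsilon$ is independent of $X$, centered, and of variance $\sigma^2$. The function $f_0$ belongs to a model $\{f_\theta,\theta\in\Theta\}$, and $\hat\theta_n$ is a least squares estimator. The overfitting is
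$$\Delta_n(f_0)=\sum_{t=1}^n(Y_t-f_0(X_t))^2-\sum_{t=1}^n(Y_t-f_{\hat\theta_n}(X_t))^2 .$$

Take an MLP with hidden widths $d_1,\dots,d_L$, put $d_0=h$, and let the weights range over a cube. The answer depends on the noise.

For Gaussian noise and $L\ge2$, suppose for instance that the hidden widths are multiples of six. Theorem 3.2 gives
$$\frac{\Delta_n(0)}{\sigma^2\ln n}\longrightarrow\frac23\sum_{l=1}^{L-1}d_{l-1}d_l+\frac29\,d_{L-1}d_L\tag{1}$$
in probability, and no target has a larger constant.

For heavy-tailed noise, Theorem 3.3 reverses the comparison. With eight hidden layers of two units and Student noise with three degrees of freedom, $\Delta_n(0)$ grows more slowly than every power of $n$. For $f_0(x)=\max(x_1,0)$, the same network overfits by order $n^{1/9}$.

*Earlier results on the overfitting of MLPs*

Logarithmic growth caused by redundant units in one hidden layer goes back to Hagiwara [11] and Fukumizu [8]. For deep ReLU networks, [16] states that $\Delta_n$ is bounded in probability, assuming that the set of functions is convex and that all true parameters are interior. A cube of weights does not meet these assumptions, and (1) shows that the conclusion does not extend to it.

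Let the network have $D$ parameters and $H$ hidden units. Grillo and Montúfar [10] proved that its functional dimension is $D-H$ when all widths are at least two. Deng, Shen and Xiong [6] proved that $D-H$ is also the sharp exponent of its global covering numbers. A union bound over such a cover leads to the constant $D-H$, which is more than $3/2$ times the limit in (1). The exact constant requires the local entropy.

Fan, Gu and Zhou [7] showed that heavy tails slow down least squares for ReLU networks whose size grows with $n$. Han and Wellner [12] and Kuchibhotla and Patra [14] related rates under heavy tails to the local envelope of a model at $f_0$. We use their principle. Our contribution in that case is to determine the envelope exponents of fixed ReLU architectures, with matching lower bounds on the overfitting.

Section 2 gives general criteria, and Section 3 applies them to MLPs. Section 4 evaluates the results on the architectures of [16]. The proofs are in the appendix.

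## 2. General bounds for the difference of SSE

We use the following notation.

- $P$ is the law of $X$ and $\varphi$ its density. The norm of $L^2(P)$ is $\|\cdot\|_2$, and $\|g\|_n^2=\frac1n\sum_t g(X_t)^2$. The volume of a set $A$ is $|A|$.
- The positive constants $c,C$ may change from line to line. They do not depend on $n$ or $\theta$.
- We put $T=\ln n$ and $r=n^{-1/2}$. We write $u\lessapprox v$ if $u\le T^Cv$ for large $n$, and $u\approx v$ if also $v\lessapprox u$.
- $Z_n\asymp_P a_n$ means that $Z_n/a_n$ and $a_n/Z_n$ are bounded in probability.
- The noise has *tail index* $\alpha>2$ if $cu^{-\alpha}\le\Pr(\varepsilon>u)\le\Pr(|\varepsilon|>u)\le Cu^{-\alpha}$ for $u\ge1$.

Let $g_\theta=f_\theta-f_0$. Then $\Delta_n(f_0)=\max_\theta\Gamma_n(g_\theta)$, where
$$\Gamma_n(g)=2\sum_t\varepsilon_tg(X_t)-n\|g\|_n^2\le\frac{\left(\sum_t\varepsilon_tg(X_t)\right)^2}{n\|g\|_n^2}.\tag{2}$$
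The right-hand side is the value of $\Gamma_n$ at the best multiple of $g$.

Our assumptions on the model are the following, with $\nu>0$ and $m\ge1$.

**A-0** The set $\Theta\subset\mathbb R^D$ is compact and $\{g_\theta\}$ is a VC-subgraph class. Each $g_\theta$ is $C$-Lipschitz, and $|g_\theta(x)-g_{\theta'}(x)|\le C|\theta-\theta'|(1+|x|)$.

**A-1($\nu$)** For every $a>0$, the set $\{g_\theta:\|g_\theta\|_2\le T^ar\}$ can be split into $\lessapprox n^{\nu/3}$ parts of $L^2(P)$-diameter at most $T^{-a}r$.

**A-2($m$)** For all $\theta$ and $x$, we have $|g_\theta(x)|^{m+2}\varphi(x)\le C(1+|x|)^C\|g_\theta\|_2^2$.

**A-3($m$)** For all $x^*\in(1,2)^h$ and $\omega\in(0,1)$, some $\theta$ satisfies $0\le g_\theta\le C\omega$, $g_\theta(x^*)\ge c\omega$ and $P(g_\theta\ne0)\le C\omega^m$.

Roughly, A-2 and A-3 say that a perturbation of $f_0$ can be localized in at most, and in at least, $m$ directions. Define
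$$\gamma_m=\frac{m+2-\alpha}{\alpha(m+1)}.$$

**Theorem 2.1.** *Assume A-0.*

1. *For Gaussian noise, A-1($\nu$) implies $\Delta_n(f_0)\le\frac23\nu\sigma^2\ln n+O_P(\ln\ln n)$.*
2. *For noise of tail index $\alpha$, A-2($m$) implies $\Delta_n(f_0)=O_P(n^{\gamma_m})$ if $\alpha<m+2$. If $\alpha\ge m+2$, it implies $\Delta_n(f_0)=O_P(n^\eta)$ for every $\eta>0$.*
3. *If A-2($m$) and A-3($m$) hold and $\alpha<m+2$, then $\Delta_n(f_0)\asymp_Pn^{\gamma_m}$ and $n\|f_{\hat\theta_n}-f_0\|_2^2\asymp_Pn^{\gamma_m}$.*

The exponent $\gamma_m$ corresponds to one of the terms in [14, Theorem 3.1]. We give a direct proof, which allows unbounded functions and loses no logarithm.

## 3. Application to ReLU networks

Write $z_+=\max(z,0)$. The MLP computes
$$x^{(0)}=x,\qquad x^{(l)}=(\mathbf W_lx^{(l-1)}+\mathbf b_l)_+\in\mathbb R^{d_l},\qquad f_\theta(x)=\mathbf W_{out}^Tx^{(L)}+b_{out}.$$
From now on $\Theta=[-B,B]^D$ with $B>0$. Assumption A-0 holds, the VC property being a consequence of [9].

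An *activation pattern* declares each unit active or inactive. To *freeze* a pattern is to replace the ReLU of each active unit by the identity and that of each inactive unit by zero. Frozen preactivations are affine in $x$, with coefficients polynomial in $\theta$.

*Gaussian noise*

Put
$$\nu=\sum_{l=1}^{L-1}d_{l-1}d_l+\frac13d_{L-1}d_L .$$
The factor $1/3$ comes from the next lemma. It says that a sum of ReLU units can be concentrated only where three of its hyperplanes pass close together. Its constant does not depend on the weights.

**Lemma 3.1.** *Let $g=\ell_0+\sum_{j=1}^Nc_j(\ell_j)_+$, where all $\ell_j$ are affine and $\ell_1,\dots,\ell_N$ are nonconstant. Let $\rho_i(x)$ be the $i$-th smallest of the $N$ distances from $x$ to the hyperplanes $\{\ell_j=0\}$, with $\rho_i=\infty$ for $i>N$. Then*
$$g(x)^2\min(1,\rho_3(x))\le C(h,N)\int_{B(x,1)}g(y)^2\,dy .$$

A Lipschitz perturbation of norm $n^{-1/2}$ has no significant feature much thinner than $n^{-1/3}$. We locate its features at this resolution. By the lemma, any information supplied by the last hidden layer is supplied three times. This leads to the entropy bound.

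**Proposition 1.** *For every architecture with $L\ge2$ and every $f_0$ in the model, A-1($\nu$) holds.*

For the converse, we concentrate the network near a polyhedral surface with $\nu$ degrees of freedom.

**Proposition 2.** *Suppose that*
$$L\ge2,\qquad d_1,\dots,d_{L-1}\ge4,\qquad d_1,\dots,d_{L-2}\text{ are even},\qquad 3\text{ divides }d_L.\tag{3}$$
*For Gaussian noise, $\Delta_n(0)\ge(\frac23\nu\sigma^2-o_P(1))\ln n$.*

With Theorem 2.1, these propositions give the first answer.

**Theorem 3.2.** *Let the noise be Gaussian and $L\ge2$. For every $f_0$ in the model,*
$$\Delta_n(f_0)\le\tfrac23\nu\sigma^2\ln n+O_P(\ln\ln n).$$
*Under (3), $\Delta_n(0)/\ln n\to\frac23\nu\sigma^2$ in probability, so pure noise is a worst case to first order.*

If all hidden widths are at least $d\ge4$, deleting units yields an architecture that satisfies (3). Pure noise then attains at least the fraction $1-3/d$ of the upper bound.

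*Heavy-tailed noise*

Here the network gains by placing a narrow bump on one outlier. A network of width $k$ on $\mathbb R^k$ obeys a maximum principle (Hanin and Sellke [13], Beise and Dias Da Cruz [1]), so it cannot add a compactly supported bump to a constant. We show that it can add one to a ramp.

**Proposition 3.** *Let $2\le k\le h$. There is a constant $B_0(k)$ such that the following hold for $B\ge B_0(k)$ and $d_1=\dots=d_L=k$.*

1. *If $L\ge2$ and $f_0=0$, then A-2($k-1$) and A-3($k-1$) hold.*
2. *For every $f_0$ in the model, A-2($k$) holds.*
3. *If $L\ge4k$ and $f_0(x)=(x_1)_+$, then A-3($k$) holds.*

*For $L=1$, $d_1\ge3$ and $B\ge3$, A-2(1) holds for every $f_0$, and A-3(1) holds for $f_0=0$.*

Theorem 2.1 now gives the second answer.

**Theorem 3.3.** *Let the noise have tail index $\alpha>2$. Let all hidden widths equal $k$, with $2\le k\le h$, $L\ge2$ and $B\ge B_0(k)$.*

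1. *If $\alpha<k+1$, then $\Delta_n(0)\asymp_Pn^{\frac{k+1-\alpha}{\alpha k}}$. Otherwise $\Delta_n(0)=O_P(n^\eta)$ for every $\eta>0$.*
2. *If $\alpha<k+2$ and $L\ge4k$, then the target $f_0(x)=(x_1)_+$ has $\Delta_n(f_0)\asymp_Pn^{\frac{k+2-\alpha}{\alpha(k+1)}}$. No target has a larger order.*
3. *If $\alpha\ge k+2$, then $\Delta_n(f_0)=O_P(n^\eta)$ for every target and every $\eta>0$.*

*In both polynomial regimes, $n\|f_{\hat\theta_n}-f_0\|_2^2$ has the same order as the overfitting.*

Since $\gamma_k>\gamma_{k-1}$, a network with $L\ge4k$ overfits the ramp more than pure noise, by a power of $n$, whenever $2<\alpha<k+2$. Some depth is necessary. With one hidden layer of at least three units, Proposition 3 shows that the critical index of pure noise is $3$ and that no target has a larger exponent.

## 4. A numerical illustration

Table 1 evaluates the theorems on the three smallest architectures trained in [16], which have $h=2000$ and two hidden layers of equal width. The lower constants are obtained by rounding $d_2$ down to a multiple of three.

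Table 1: Asymptotic overfitting of pure noise

| Width | Parameters | Bounds on the Gaussian constant $\Delta_n(0)/(\sigma^2\ln n)$ | Critical tail index |
|---|---|---|---|
| 8 | 16089 | 10677 to 10681 | 9 |
| 16 | 32305 | 21386 to 21391 | 17 |
| 32 | 65121 | 42880 to 42895 | 33 |

These values concern global minimizers as $n\to\infty$. They are not predictions for the runs of [16], whose sample size $10^5$ is far below that regime.

Both answers can apply to the same network. Take $h=6$ and 24 hidden layers of width 6. With Gaussian noise, pure noise attains the maximal overfitting $560\,\sigma^2\ln n$. With Student noise with seven degrees of freedom, its overfitting is subpolynomial, while that of the ramp has order $n^{1/49}$.

## 5. Conclusion

With Gaussian noise and widths satisfying (3), pure noise is a worst case. A weight entering the last hidden layer contributes $\frac29\sigma^2\ln n$ to its overfitting, and a weight entering an earlier hidden layer contributes $\frac23\sigma^2\ln n$. With heavy tails, the order depends on the number of directions in which a perturbation can be localized, and a signal can increase this number. A count of redundant units therefore cannot order the targets under a finite variance assumption alone.

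We have not determined the exact Gaussian constant when (3) fails, nor the least depth at which the reversal occurs.

## Appendix

We use the Bernstein, Bennett and Gaussian concentration inequalities [3], and the following four results.

**(R)** If $K\subset\mathbb R^d$ is a convex body, $A\subset K$ has positive volume and $u$ is a polynomial of degree at most $p$, then $\sup_K|u|\le(4d|K|/|A|)^p\sup_A|u|$ (Brudnyi and Ganzburg [4]).

**(VC)** In a VC-subgraph class with envelope $F$, a set that is $\eta\|F\|$-separated in $L^2$ of any probability measure has at most $C\eta^{-C}$ elements, for $0<\eta<1$ [17, Theorem 2.6.7]. Here $C$ depends only on the VC index. Semialgebraic families of functions are VC-subgraph [9].

**(SA)** A semialgebraic set of dimension at most $d$ in a fixed ball is covered by $C\delta^{-d}$ balls of radius $\delta\le1$. The constant depends on the ball and on the number and degrees of the defining polynomials, but not on their coefficients [18, Chapter 5].

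**(Sh)** Let $\mathcal C$ be a finite set of words, and let each position belong to at least three of the sets $I_1,\dots,I_N$. Then $(\#\mathcal C)^3\le\prod_j\#\mathcal C_j$, where $\mathcal C_j$ is the set of restrictions of the words to $I_j$ (Shearer's inequality [5]).

## 6. Proof of Theorem 2.1

With probability tending to one, $\max_t|X_t|\le T$ and $\sum_t|\varepsilon_t|\le Cn$. By A-0, the uniform estimates below need only be checked on an $n^{-2}$-net of $\Theta$, which has $O(n^{2D})$ points. Note also that $|g_\theta(x)|\le C(1+|x|)$.

**Part 1.** Fix a set $U\subset B(0,T)$ and $b\in[T^{-2},CT]$. Union bounds give, with probability tending to one and for all differences $u=g_\theta-g_{\theta'}$,
$$\Big|\sum_t\varepsilon_tu(X_t)\Big|\le C\sqrt{nT}\,\|u\|_n+1,\tag{4}$$
$$\big|\|u1_U\|_n^2-\|u1_U\|_2^2\big|\le\tfrac12\|u1_U\|_2^2+Cb^2T/n\quad\text{if }|u|\le b\text{ on }U.\tag{5}$$
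The second estimate is Bernstein's inequality.

Let $\hat g=g_{\hat\theta_n}$. Since $\Gamma_n(\hat g)\ge0$, (4) gives $n\|\hat g\|_n^2\le CT$. Then (5) with $U=B(0,T)$ gives $\hat g\in\mathcal G=\{g_\theta:\|g_\theta\|_2\le T^2r\}$.

Let $g\in\mathcal G$ and $|x|\le T$. On the ball of radius $\min(c|g(x)|,1/T)$ around $x$, we have $|g|\ge|g(x)|/2$ and $\varphi\ge c\varphi(x)$. Hence $|g(x)|^{h+2}\varphi(x)\lessapprox1/n$. For $C_1$ large, all $g\in\mathcal G$ are therefore bounded by $T^{-2}$ on $U=\{\varphi\ge T^{C_1}/n\}$. With probability tending to one, only $\lessapprox1$ sample points lie outside $U$.

Partition $\mathcal G$ by A-1 with $a=2$. Refine the partition by (VC), so that $\sum_{X_t\notin U}(g-g')^2(X_t)\le1/T$ within each part. There are still $N\lessapprox n^{\nu/3}$ parts, and (5) gives $n\|g-g'\|_n^2\le C/T$ within each of them.

Choose representatives that depend only on the inputs. By (4), replacing $\hat g$ by its representative changes $\Gamma_n$ by $O(1)$. By (2) and the Gaussian tail bound, $\Delta_n\le2\sigma^2\ln N+O_P(1)$.

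**Part 2.** Let $\alpha<m+2$, $s=2/(m+2)$ and $\gamma=\gamma_m$. Define $r_n$ by $nr_n^2=n^\gamma$, so that also $n^{1/\alpha}r_n^s=n^\gamma$. By A-2,
$$|2\varepsilon g(X)-g(X)^2|\le\|g\|_2^s\,V,\qquad V=C(1+|\varepsilon|)(1+|X|)^C\varphi(X)^{-1/(m+2)}.$$
The factor depending on $X$ has a finite moment of order $\alpha$, so $\Pr(V>v)\le Cv^{-\alpha}$. Fix $M\ge1$. With probability at least $1-CM^{-\alpha}$, all $V_t$ are at most $Mn^{1/\alpha}$.

Fix $\eta\in(0,1]$. For $g$ in the net, put $\rho=\max(\|g\|_2,\eta r_n)$ and
$$W_t=(2\varepsilon_tg(X_t)-g(X_t)^2)1\{V_t\le Mn^{1/\alpha}\}.$$
Then $|W_t|\le b=Mn^{1/\alpha}\rho^s$ and $n\mathbb EW_t\le-n\|g\|_2^2+Cb$. The truncation forces $|X_t|^2\le CT$, so $\mathbb EW_t^2\le CT\rho^2$. Bennett's inequality with $y=n\rho^2/2+Kb$ gives, for large $n$,
$$\Pr\Big(\sum_t(W_t-\mathbb EW_t)>y\Big)\le\exp\Big(-\frac y{4b}\ln\Big(1+\frac{yb}{CnT\rho^2}\Big)\Big)\le n^{-K\gamma/5}.$$
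Take $K=5(2D+1)/\gamma$. With probability at least $1-CM^{-\alpha}-o(1)$, every $\theta$ satisfies
$$\Gamma_n(g_\theta)\le n^\gamma\big(\eta^2+CMu^s-u^2/2\big)+o(1),\qquad u=\max(\|g_\theta\|_2/r_n,\eta),\tag{6}$$
where $C$ does not depend on $M$ or $\eta$. Thus $\Delta_n=O_P(n^\gamma)$ and $\|\hat g\|_2=O_P(r_n)$.

Only the upper bound on the tail was used. For $\alpha\ge m+2$, apply the result with an index slightly below $m+2$.

**Part 3.** Fix $a,\kappa>0$. Call $t$ an outlier if $X_t\in(1,2)^h$ and $\varepsilon_t>an^{1/\alpha}$. The expected number of outliers is bounded, and one exists with probability at least $1-e^{-ca^{-\alpha}}$.

For an outlier $t$, take $g$ from A-3 with $x^*=X_t$ and $\omega=\kappa n^{\gamma-1/\alpha}$. Then $n\omega^{m+2}=\kappa^{m+2}n^\gamma\to\infty$. Given observation $t$, the contribution of the others to $\Gamma_n(g)$ has mean at least $-Cn\omega^{m+2}$ and variance $O(n\omega^{m+2})$. By Chebyshev's inequality and a union bound, with probability tending to one every outlier gives
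$$\Gamma_n(g)\ge(ca\kappa-C\kappa^{m+2})n^\gamma .$$
Choosing first $a$ and then $\kappa$ small proves $\Delta_n\asymp_Pn^\gamma$.

Finally, if $\|\hat g\|_2\le\eta r_n$, then (6) bounds $\Delta_n$ by $n^\gamma(\eta^2+CM\eta^s)+o(1)$. For small $\eta$ this has small probability, so $\|\hat g\|_2\asymp_Pr_n$. ∎

## 7. Proof of Lemma 3.1

Take $x=0$, and let $\|g\|$ be the Lebesgue $L^2$ norm on the unit ball. Constants depend only on $h$ and $N$. We first prove the inequality with $\rho_1$ in place of $\rho_3$.

Put $A=16hN$ and $b_0=A^{-N^2}/12$. Fix a smooth even function $\phi$ of integral one, supported in $\{1/2\le|y|\le1\}$, and write $\phi_b(y)=\phi(y/b)/b$. There is a unit vector $e$ such that

- $|e\cdot n_j|\ge c_0$ for the unit normal $n_j$ of each hyperplane;
- $|\int g(ye)\phi_{b_0}(y)dy|\le C\|g\|$.

Indeed, for suitable constants each condition holds on three quarters of the sphere, the second by polar coordinates and Markov's inequality.

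Use coordinates $(y,z)\in\mathbb Re\times e^\perp$. The hyperplanes are graphs $y=\tau_j(z)$ with $|\nabla\tau_j|\le1/c_0$. Moreover $\partial_y^2g(\cdot,z)=\sum_ja_j\delta_{\tau_j(z)}$, with $a_j$ independent of $z$. We claim that, for a fixed smooth $\Psi$ supported in $[-1,1]$ and all $b\le b_0$,
$$\Big|\sum_ja_j\Psi(\tau_j(0)/b)\Big|\le Cb^{-3/2}\|g\|.\tag{7}$$

Measure distances between the $\tau_j$ by the supremum on $Z=\{|z|\le c_0/4\}$. There is $s\in[b,A^{N^2}b]$ such that no distance lies in $(s,As]$. Being at distance at most $s$ is then an equivalence relation. Only a class $J$ containing some $\tau$ with $|\tau(0)|\le b$ contributes to (7). For such a class, consider the polynomials
$$M_p(z)=\sum_{j\in J}a_j\Big(\frac{\tau_j(z)-\tau(z)}s\Big)^p,\qquad0\le p<N .$$

By (R), on at least half of $Z$ we have $|\tau_j-\tau|>2s$ for all $j\notin J$. Let $\chi_p$ be smooth, supported in $[-2,2]$, and equal to $u^p$ on $[-1,1]$. At these points,
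$$M_p(z)=\int g(y,z)\,\partial_y^2\Big[\chi_p\Big(\frac{y-\tau(z)}s\Big)\Big]dy ,$$
and the integration stays inside the unit ball. By the Cauchy–Schwarz and Markov inequalities, $|M_p|\le Cs^{-3/2}\|g\|$ on a quarter of $Z$. By (R), the same bound holds at $z=0$.

Interpolate $u\mapsto\Psi((\tau(0)+su)/b)$ at the nodes $(\tau_j(0)-\tau(0))/s\in[-1,1]$, $j\in J$. Since $s/b\le C$, Newton's formula gives a polynomial of degree less than $N$ with bounded coefficients. The contribution of $J$ is thus a bounded combination of the $M_p(0)$. This proves (7).

Choose $\Psi$ with $\Psi''=\phi_{1/2}-\phi$. Then (7) yields
$$\Big|\int g(ye)(\phi_{b/2}-\phi_b)(y)dy\Big|\le Cb^{-1/2}\|g\|.$$
For $b\le\rho_1(0)$ we have $\int g(ye)\phi_b(y)dy=g(0)$. Summing over the scales $b=2^{-i}b_0>\rho_1(0)$ proves the inequality with $\rho_1$. By scaling, it also holds with balls of radius $1/2$.

Now put $w=\min(1,\rho_3(0))/4$. At most two hyperplanes come closer than $2w$ to the segment $\{ye:|y|\le2w\}$. They cut it into at most three intervals, on each of which $g$ is affine.

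On the middle third of an interval of length at least $w$, we have $\rho_1\ge cw$. Hence $|g|\le Cw^{-1/2}\|g\|$ there, and so on the whole interval. If the interval containing $0$ is shorter than $w$, it has two neighbours of length at least $w$. The bound then holds at both of its endpoints, and hence at $0$. ∎

## 8. Proof of Proposition 1

Fix $a$, and put $\delta=n^{-1/3}$ and $\eta=T^{-a-1}r$. We consider only functions $g=g_\theta$ with $\|g\|_2\le T^ar$, and $n$ is large. For an affine function $\lambda$, let $|\lambda|$ be the norm of its coefficient vector. Put $\hat\lambda=\lambda/|\lambda|$ and $\hat0=0$.

**Step 1: pieces.** Fix a finite partition into convex polyhedra on which $f_0$ is affine. A *cell* $R$ is specified by one of these polyhedra and by an activation pattern of the first $L-1$ layers. It is defined by the signs of a list $\Lambda_R$ of affine functions, each of which is either fixed or a frozen preactivation. On $R$,
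$$g=\ell_R+\sum_{j=1}^{d_L}c_j(z_{j,R})_+,\qquad z_{j,R}=\pi_Ra_j .$$
Here $\ell_R$ is affine, and $a_j\in\mathbb R^{d_{L-1}+1}$ collects the incoming parameters of unit $j$ of layer $L$. The linear map $\pi_R$ depends only on the earlier layers.

Delete the terms with $|z_{j,R}|<r^2$. The resulting function $\tilde g$ satisfies $|\tilde g-g|\le Cr^2(1+|x|)$. The signs of the retained $z_{j,R}$ cut the cells into a bounded number of convex *pieces* $Q$, on which $\tilde g$ is affine. For a piece with nonempty interior, put
$$m_Q=\inf_Q|x|^2,\qquad Q_u=Q\cap\{|x|^2\le m_Q+u\},\qquad K_Q=Q_{A\ln T},\qquad u_Q=\tilde g1_{K_Q}.$$

Dilating about the point of $\bar Q$ nearest the origin shows that $|Q_u|\le u^h|Q_1|$ for $u\ge1$. By (R), $\int_{Q_u}\tilde g^2dx\le Cu^{3h}\int_{Q_1}\tilde g^2dx$. Summing against the Gaussian weight gives
$$\|\tilde g1_{Q\setminus K_Q}\|_2^2\le CT^{-A/4}\|\tilde g\|_2^2 .$$
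Call $Q$ *significant* if $\|u_Q\|_2\ge2\eta$. For a large constant $A$,
$$\Big\|g-\sum_{Q\text{ significant}}u_Q\Big\|_2\le C\eta.\tag{8}$$

A significant piece has $m_Q\le CT$, so $K_Q\subset B(0,T)$. Put $p=e^{-m_Q/2}$, $v=|K_Q|$ and $M=\sup_{K_Q}|\tilde g|$. Then $\varphi\approx p$ within distance $2/T$ of $K_Q$. Using (R),
$$M^2pv\approx r^2,\qquad r\lessapprox M\lessapprox1.\tag{9}$$

**Step 2: thickness.** Let $w$ be the minimal width of $K_Q$, with $Q$ significant. By (R), $|\tilde g|\ge cM$ on a subset $K'\subset K_Q$ of volume $v/2$. Since $g$ is Lipschitz, $|g|\ge cM/2$ within distance $b=\min(c'M,1/T)\approx M$ of $K'$.

This neighbourhood contains at least $b/w$ essentially disjoint translates of $K'$. Hence $M^2pv\,b/w\lessapprox r^2$, and (9) gives $M\lessapprox w$. Since $v\lessapprox w$, we get $r^2\lessapprox w^3$, that is, $w\gtrapprox\delta$.

Put $s(\lambda)=\sup_{K_Q}|\hat\lambda|$. For $\lambda\ne0$, we have $s(\lambda)\ge w|\nabla\hat\lambda|/2$ and $1\le(1+T)|\nabla\hat\lambda|+s(\lambda)$. Therefore
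$$s(\lambda)\gtrapprox\delta.\tag{10}$$

**Step 3: locating a piece.** For a list $\Lambda$ of affine functions, set
$$S(\Lambda)=\{y:|y|\le1,\ |\nabla\hat\lambda\cdot y|\le s(\lambda)\text{ for all }\lambda\in\Lambda\}.$$
Say that $\Lambda$ *locates* $Q$ if $|S(\Lambda)|\lessapprox v$. We claim that each significant $Q\subset R$ is of one of two kinds:

- $\Lambda_R$ locates $Q$;
- $\Lambda_R\cup\{z_{j,R}\}$ locates $Q$ for each of three distinct retained indices $j$.

Let $x_Q$ be the centroid of $K_Q$. No $\lambda\in\Lambda_R$ changes sign on $K_Q$, so (R) gives $|\hat\lambda(x_Q)|\ge cs(\lambda)$. By John's theorem, there is a centered ellipsoid $E$ with $E\subset T^{-1}S(\Lambda_R)\subset\sqrt hE$. Then $x_Q+2E\subset R$.

Since $K_Q-x_Q\subset2TS(\Lambda_R)$, the set $K''=x_Q+T^{-3}(K_Q-x_Q)$ lies in $K_Q\cap(x_Q+E)$. Its volume is $\approx v$, so (R) gives $|\tilde g|\gtrapprox M$ on half of it. Apply Lemma 3.1 at these points, in coordinates where $E$ is the unit ball:
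$$M^2\min(1,\rho_3)\lessapprox\frac1{|E|}\int_{x_Q+2E}\tilde g^2dx\lessapprox\frac{r^2}{p|E|}\approx\frac{M^2v}{|E|}.$$

If $\rho_3\ge1$ at one of these points, then $|E|\lessapprox v$, and $Q$ is of the first kind. Otherwise the same three hyperplanes lie within distance $\lessapprox v/|E|$ of a fixed fraction of $K''$. By (R), they lie within such a distance of every point of $K_Q$. Each corresponding $z_{j,R}$ therefore restricts $S(\Lambda_R)\subset T\sqrt hE$ to a slab of width $\lessapprox v/|E|$ in these coordinates. The remaining volume is $\lessapprox v$, which proves the claim.

**Step 4: the earlier layers.** Sort the parameters into *types*. A type records the retained terms, the significant pieces, their kinds and their triples. It also records, within a factor two, the retained norms $|z_{j,R}|$ and, for each significant piece, the numbers $p$, $v$, $s(z_{j,R})$ and $s(\lambda)$, $\lambda\in\Lambda_R$. Each of these numbers is zero or lies in $[n^{-C},n^C]$. So there are $\lessapprox1$ types.

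Fix a type, and let $b_{j,R}$ be the recorded value of $|z_{j,R}|$. Let $V_j$ be the range of the map $a'\mapsto(\pi_Ra'/b_{j,R})_R$, where $R$ runs over the cells in which $j$ is retained. Let $\mathbf Z$ collect the orthogonal projectors on the $V_j$ and all $\hat\lambda$ with $\lambda\in\bigcup_R\Lambda_R$.

The vector $\mathbf Z$ is a bounded semialgebraic function of the first $L-1$ layers, of complexity independent of $n$. It is unchanged when the incoming parameters of one of their units are multiplied by a positive number and its outgoing weights are divided by that number. Layer by layer, we may thus give every incoming vector norm $0$ or $1$. The range of $\mathbf Z$ therefore has dimension at most $\nu_0=\sum_{l<L}d_{l-1}d_l$. By (SA), the type splits into $O(\delta^{-\nu_0})$ *classes* on which $\mathbf Z$ varies by at most $\delta$.

In a class, the vector $(z_{j,R}/b_{j,R})_R$ has blocks of norm comparable to one. It lies within $C\delta$ of a fixed space of dimension at most $d_{L-1}+1$. Cover the unit sphere of this space at scale $\delta$. For each $j$ separately, this splits the class into $O(\delta^{-d_{L-1}})$ subsets on which all retained $\hat z_{j,R}$ vary by at most $C\delta$.

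**Step 5: counting.** Fix a class. For each significant $Q$, choose a maximal $\eta$-separated set of functions $u_Q(\theta)$, with $\theta$ in the class. Let $c_Q(\theta)$ be a member of this set within $\eta$ of $u_Q(\theta)$. By (8), the word $(c_Q(\theta))_Q$ determines $g_\theta$ within $C\eta$.

Suppose that $\Lambda$ locates $Q$, and restrict $\theta$ to a subset on which the $\hat\lambda$, $\lambda\in\Lambda$, vary by at most $C\delta$. We claim that $c_Q$ then takes $\lessapprox1$ values.

Evaluate $\lambda$, $s(\lambda)$, $S(\Lambda)$ and $x_Q$ at one fixed parameter of the subset. By (10), $|\hat\lambda|\lessapprox s(\lambda)$ on $K_Q(\theta)$ for every other $\theta$ in it. If $c_Q(\theta)=u_Q(\theta')$, then significance gives $\|u_Q(\theta')1_{K_Q(\theta)}\|_2\ge\eta$. By (9), $|K_Q(\theta)\cap K_Q(\theta')|\gtrapprox v$. Hence (R) gives $|\hat\lambda|\lessapprox s(\lambda)$ on $K_Q(\theta')$ as well.

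All these values of $c_Q$ are therefore $\lessapprox M$ in absolute value and supported in
$$(x_Q+T^CS(\Lambda))\cap\{\varphi\le2p\}.$$
This set has probability $\lessapprox pv$, so they have a common envelope of norm $\lessapprox r$. They are $\eta$-separated, and (VC) proves the claim.

Letters of the first kind thus take $\lessapprox1$ values on the class. Let $I_j$ be the set of pieces of the second kind whose triple contains $j$. By Step 4 and the claim, $(c_Q)_{Q\in I_j}$ takes $\lessapprox\delta^{-d_{L-1}}$ values. By (Sh), the class contains $\lessapprox\delta^{-d_{L-1}d_L/3}$ words. Summing over classes and types gives $\lessapprox\delta^{-\nu}=n^{\nu/3}$ parts, of diameter $C\eta\le T^{-a}r$. ∎

## 9. Proof of Proposition 2

Put $q=d_L/3$ and $\omega=Tn^{-1/3}$. Let $\xi$ parameterize a network with hidden widths $d_1,\dots,d_{L-1}$ and $q$ affine outputs $G_{\xi,1},\dots,G_{\xi,q}$. Define
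$$F_\xi=\sum_{s=1}^q(\omega-|G_{\xi,s}|)_+ .$$
Since $(\omega-|z|)_+=(z+\omega)_+-2z_++(z-\omega)_+$, this function has the required architecture. For bounded $\xi$, all sufficiently small positive multiples of $F_\xi$ belong to the model. To see this, multiply the weights by a small $\kappa$ and the biases of layer $l$ by $\kappa^l$.

**Step 1: a symmetric surface.** We fold the plane repeatedly, in the manner of Montúfar et al. [15]. For $d\ge4$, put $\vartheta=2\pi/d$ and
$$\ell_i(y)=y_1\cos i\vartheta+y_2\sin i\vartheta-1,\qquad i\in\mathbb Z/d\mathbb Z .$$
Let $\beta^*=1/\cos\vartheta-1$, with $\beta^*=\infty$ if $d=4$. The indices with $\ell_i\ge0$ form a cyclic interval, and $\ell_{i-1}+\ell_{i+1}=2\cos\vartheta\,(\ell_i+1)-2$. So $\ell_{i-1}$ and $\ell_{i+1}$ cannot both be nonnegative where $\ell_i<\beta^*$. This has two consequences.

First, let $d$ be even and $\Phi_d=(\sum_{i\text{ odd}}(\ell_i)_+,\sum_{i\text{ even}}(\ell_i)_+)$. The preimage of the triangle
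$$\Omega_d=\{u_1>0,\ u_2>0,\ u_1+u_2<\min(\beta^*,1)\}$$
consists of $d$ triangles, with active sets $\{i,i+1\}$. Each is mapped affinely onto $\Omega_d$, with the same absolute determinant $\sin\vartheta$.

Second, for any $d\ge4$ and $0<\beta<\beta^*$, the level set $\{\sum_i(\ell_i)_+=\beta\}$ is a polygon. It has $d$ edges with active sets $\{i\}$ and $d$ edges with active sets $\{i,i+1\}$. Give each edge a mass equal to its length divided by the norm of the gradient. The two masses are
$$\frac{2(1-(1+\beta)\cos\vartheta)}{\sin\vartheta}\qquad\text{and}\qquad\frac\beta{\sin\vartheta}.$$
Their ratio takes every positive value as $\beta$ varies.

Define the base network $\xi^0$ by
$$G_s(x)=\sum_{i=1}^{d_{L-1}}(\ell_i(y))_+-\beta_s,\qquad y=A_{L-1}\circ\Phi_{d_{L-2}}\circ\dots\circ A_2\circ\Phi_{d_1}\circ A_1(x_1,x_2).$$
The $\beta_s$ are distinct and close to a common $\beta$. The invertible affine maps $A_l$ are chosen from last to first. For $l\ge2$, $A_l$ pulls the bounded zero sets already constructed back into $\Omega_{d_{l-1}}$. The map $A_1$ pulls them back into a small disc. A last perturbation of the $\beta_s$ ensures that no frozen output, for any pattern, is identically zero.

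The zero sets in $\mathbb R^h$ consist of facets $\Sigma_e$, each the product of an edge with $\mathbb R^{h-2}$. An index $e\in\mathcal E$ specifies an output $s$, an adjacent pair of active units in each of the first $L-2$ layers, and a singleton or adjacent pair in layer $L-1$. This last alternative splits $\mathcal E$ into $\mathcal E_1$ and $\mathcal E_2$.

Put $\mu_e=\int_{\Sigma_e}\varphi/|\nabla G_s|$. An affine pullback divides edge masses by the absolute determinant, and the planar Gaussian density is nearly constant on a small disc. So the normalized vector $(\mu_e)$ can approximate any probability vector that is constant on $\mathcal E_1$ and on $\mathcal E_2$.

**Step 2: degrees of freedom.** Let $G_{\xi,e}$ be the frozen output attached to $e$, and let $H_e(\xi)$ be its projective class. For $J\subset\mathcal E$, let $\operatorname{rk}J$ be the generic rank of $\xi\mapsto(H_e(\xi))_{e\in J}$. We show that $\operatorname{rk}\mathcal E=\nu$.

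The number of parameters, minus one rescaling for each hidden unit and each output, is $\nu$. Rescalings preserve every $H_e$. Let $\dot\xi$ be in the kernel of the differential at a generic point. After subtracting infinitesimal rescalings, we may suppose that it fixes the output biases $c_s$, and the weight from each hidden unit to the first unit or output of the next layer. We must prove that $\dot\xi=0$.

Fix the patterns of the first $L-2$ layers, and let $z_i$ be the frozen preactivations of layer $L-1$. For output $s$,
$$G_{\{i\}}=c_s+a_{si}z_i,\qquad G_{\{i,i+1\}}=G_{\{i\}}+G_{\{i+1\}}-c_s .$$
Each derivative $\dot G_I$ is a multiple of $G_I$. The functions $1,z_i,z_{i+1}$ are independent at $\xi^0$, and hence generically. Differentiating the second identity therefore shows that all these multiples vanish. The case $s=1$ gives $\dot z_i=0$, and then $\dot a_{si}=0$ for all $s$.

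Suppose next that the frozen preactivations of layer $l+1$ have zero derivative for all our patterns. Fix the patterns before layer $l$. Let $z_i$ be the frozen preactivations of layer $l$, let $a_i$ be the columns of $\mathbf W_{l+1}$, and put $N_i=\dot a_iz_i+a_i\dot z_i$. Then
$$\dot{\mathbf b}_{l+1}+N_i+N_{i+1}=0\quad\text{for all }i,$$
so $N_1=N_3$ and $N_2=N_4$. Generically, $a_1,\dots,a_4$ are independent, and the $z_i$ are nonconstant and pairwise independent.

Reducing $N_1=N_3$ modulo $\operatorname{span}(a_1,a_3)$ shows that $\dot a_1$ lies in this span. So $N_1$ takes its values there. Likewise $N_2$ takes its values in $\operatorname{span}(a_2,a_4)$. Their sum is constant, so both are constant.

Reducing modulo $a_1$ now gives $\dot a_1\in\mathbb Ra_1$, and hence $N_1\in\mathbb Ra_1$. Likewise $N_3\in\mathbb Ra_3$, so $N_1=0$. In the same way $N_2=0$. Thus $\dot{\mathbf b}_{l+1}$ and all $N_i$ vanish. The first coordinate gives $\dot z_i=0$, and then $\dot a_i=0$. Descending to the first layer proves $\dot\xi=0$.

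**Step 3: balancing the facets.** Let $w$ be the probability vector that is constant on $\mathcal E_1$ and on $\mathcal E_2$, with $w(\mathcal E_2)=\operatorname{rk}\mathcal E_2/\nu$. Then
$$\operatorname{rk}J\ge\nu\,w(J)\qquad\text{for all }J\subset\mathcal E.\tag{11}$$
Indeed, $\operatorname{rk}-\nu w$ is submodular, so the union of its minimizers is a minimizer. This union is invariant under cyclic relabelling in each layer and under permutations of the outputs. It is therefore $\emptyset$, $\mathcal E_1$, $\mathcal E_2$ or $\mathcal E$. On these four sets, (11) follows from Step 2 and subadditivity.

Fix $\eta>0$, and choose the base network so that its normalized masses are close to $w$. Choose disjoint bounded boxes $O_e$ that cover almost all the mass of the respective facets. We require that the closure of $O_e$ avoid the zeros of all hidden preactivations and of the other outputs. Put $O=\bigcup_eO_e$.

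As $(\xi,\omega)\to(\xi^0,0)$, we have $F_\xi=(\omega-|G_{\xi,e}|)_+$ on $O_e$, and so
$$\omega^{-3}\|F_\xi1_{O_e}\|_2^2\to\frac23\int_{\Sigma_e\cap O_e}\frac\varphi{|\nabla G_s|}.$$

The remainder $\omega^{-3}\|F_\xi1_{O^c}\|_2^2$ can be made arbitrarily small by enlarging the boxes. To see this, note that all frozen outputs have coefficient norms bounded below near $\xi^0$. The region $|x|>A$ therefore contributes $O(e^{-A^2/4})$. In $|x|\le A$, the support of $F_\xi$ lies in finitely many slabs of width $O(\omega)$ and shrinks to the facets. The upper limit of its contribution outside $O$ is at most a constant times the uncovered area of the facets in this ball.

We can thus arrange that, for $\xi$ near $\xi^0$ and $n$ large, the numbers $\|F_\xi\|_2^2$ and $\|F_\xi1_{O_e}\|_2^2$ are of order $\omega^3$, and
$$\|F_\xi1_{O_e}\|_2^2\ge(w_e-\eta)\|F_\xi\|_2^2,\qquad\|F_\xi1_{O^c}\|_2^2\le\eta\|F_\xi\|_2^2.\tag{12}$$

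**Step 4: the Gaussian maximum.** Take a generic point in this neighbourhood, and a small $\nu$-dimensional cube through it, transverse to the kernel found in Step 2. Let $\Xi$ be a grid of mesh $\omega$ in the cube. It has $N=n^{\nu/3+o(1)}$ points.

Let $J(\xi,\xi')$ be the set of $e$ for which $H_e(\xi)$ and $H_e(\xi')$ are within distance $T\omega$. By the rank theorem and (11), the proportion of pairs with $J(\xi,\xi')=J$ is at most
$$C(T\omega)^{\operatorname{rk}J}\le N^{-w(J)+o(1)}.\tag{13}$$
For $e\notin J(\xi,\xi')$, the two slabs meet $O_e$ in a common volume $O(\omega/T)$. Hence $\int_{O_e}F_\xi F_{\xi'}dP=o(\omega^3)$.

By Bernstein's inequality, these integrals and those in (12) differ from their empirical versions by $o(\omega^3)$, uniformly on $\Xi$, with probability tending to one. Condition on such inputs, and put
$$Z_{\xi,e}=\frac{\sum_t\varepsilon_t(F_\xi1_{O_e})(X_t)}{\sigma\sqrt n\,\|F_\xi1_{O_e}\|_n},\qquad u_e=\sqrt{2w_e\ln N}.$$
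These standard normal variables form independent families for distinct $e$. The correlation of $Z_{\xi,e}$ and $Z_{\xi',e}$ is uniformly $o(1)$ for $e\notin J(\xi,\xi')$. This resembles the nonhierarchical random energy model of Bolthausen and Kistler [2], and we use a second moment argument with one threshold per component.

The events $\mathcal A_\xi=\{Z_{\xi,e}\ge u_e\text{ for all }e\}$ satisfy
$$\Pr(\mathcal A_\xi)=N^{-1+o(1)},\qquad\Pr(\mathcal A_\xi\cap\mathcal A_{\xi'})\le N^{-2+w(J(\xi,\xi'))+o(1)}.$$
With (13), the second moment inequality gives $\Pr(\bigcup_\xi\mathcal A_\xi)\ge N^{-o(1)}$. The variable $\max_\xi\min_e(Z_{\xi,e}-u_e)$ is a 1-Lipschitz function of $(\varepsilon_t/\sigma)_t$. By Gaussian concentration, it is at least $-o_P(\sqrt T)$.

A union bound controls the contribution of $O^c$ for all $\xi$. By (12), with probability tending to one, some $\xi\in\Xi$ satisfies
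$$\frac{\sum_t\varepsilon_tF_\xi(X_t)}{\sqrt n\,\|F_\xi\|_n}\ge(1-C\sqrt\eta)\,\sigma\sqrt{2\ln N},$$
where $C$ depends only on $\#\mathcal E$. The left side is $O_P(\sqrt T)$ uniformly on $\Xi$, and $n\|F_\xi\|_n^2$ has order $T^3$. The best multiple of $F_\xi$ therefore has a positive coefficient of size $O_P(1/T)$, and belongs to the model. Apply (2) and let $\eta\to0$. ∎

## 10. Proof of Proposition 3

**The envelope bounds.** Fix $x$ with $g(x)\ne0$. Put $\rho=1/(1+|x|)$ and $a=c|g(x)|\rho^2$. For small $c$, we have $a\le\rho/4$, and $g$ varies by at most $|g(x)|/2$ over a distance $a$. Also $\varphi\ge c\varphi(x)$ on $B(x,2\rho)$. So A-2($m$) follows from
$$\int_{B(x,2\rho)}g^2\ge c\,g(x)^2a^m\rho^{h-m}.\tag{14}$$

For constant width $k$, choose orthonormal coordinates $(x',x'')\in\mathbb R^k\times\mathbb R^{h-k}$ in which $f_\theta(x)=F(x')$.

Suppose that $f_0=0$. Perturb the square weight matrices of $F$ to be invertible and its output weights to be nonzero, and replace the ReLU by $\max(z,\kappa z)$ with small $\kappa>0$. The resulting function is an open map, so its modulus on a closed ball is maximal on the boundary. Passing to the limit, every sphere centered at $x'$ contains a point where $|F|\ge|F(x')|$.

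Take such points on the spheres of radii $2ia\le\rho/2$, $i\ge0$. They are the centers of at least $\rho/(4a)$ disjoint open balls of radius $a$ on which $|F|\ge|g(x)|/2$. This gives (14) with $m=k-1$.

Now let $f_0$ be arbitrary. It has finitely many gradients, each attained on a fixed ball. On such a ball, $g$ is affine along any unit direction $e$ of the $x''$-space, with slope $-\partial_ef_0$. Integrating gives $|\partial_ef_0|\le C_1\|g\|_2$. So $g$ is $C_1\|g\|_2$-Lipschitz in $x''$ everywhere.

If $|g(x)|\le4C_1\|g\|_2$, the inequality in A-2($k$) is immediate, because $\|g\|_2$ is bounded. Otherwise $|g|\ge|g(x)|/4$ on $B(x',a)\times B(x'',\rho)$, which gives (14) with $m=k$.

If $L=1$, then $g$ has the form of Lemma 3.1 with $N\le2d_1$. Some point of $B(x,a)$ is at distance at least $ca$ from all its hyperplanes. The lemma at that point, rescaled to radius $\rho$, gives (14) with $m=1$.

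**Bumps on zero.** For $L=1$, use $(\omega-|x_1-x_1^*|)_+$. For width $k$ and $L\ge2$, put $v_i=x_i-x_i^*$ and use
$$\Big(\omega-\sum_{i<k}(v_i)_+-\Big(-\sum_{i<k}v_i\Big)_+\Big)_+ .$$
This function equals $\omega$ at $x^*$ and vanishes unless $|v_i|\le2\omega$ for all $i<k$. Further layers copy it.

**A bump on the ramp.** We adapt the max-min strings of [13]. A layer of width $k$ can keep $k-1$ quantities that are bounded below, by adding a constant before the ReLU. Its last unit can then form
$$\min(y,b)=b-(b-y)_+\qquad\text{or}\qquad\max(y,b)=b+(y-b)_+ ,$$
where $y$ is affine in the outputs of the previous layer and $b$ is affine in the quantities kept. The construction has three stages.

Put $u=(x_1)_+-x_1^*$ and $v_i=x_{i+1}-x_{i+1}^*+\omega/(2k)$ for $1\le i<k$. Let $S$ be the simplex $\{v_i\ge0,\ \sum_iv_i\le\omega-|u|\}$.

*Stage 1.* The first layer computes $u$ and replaces each $v_i$ by $(v_i)_+$. Then, for $i=1,\dots,k-1$ in turn, three layers keep $u$ and the other $v_j$ and perform
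$$v_i\leftarrow\max\Big(0,\ \min\Big(v_i,\ \omega-u-\sum_{j\ne i}v_j,\ \omega+u-\sum_{j\ne i}v_j\Big)\Big).$$
Points of $S$ are unchanged. While $\sum_jv_j>\omega-|u|$, each update either achieves equality or sets $v_i=0$. So a point outside $S$ ends on $\partial S$ if $|u|\le\omega$, and at $v=0$ if $|u|>\omega$. In all cases $s=\sum_iv_i$ ends in $[0,\omega]$.

*Stage 2.* Put $w=\omega+3u-s$. Keep the $k-1$ quantities $w,u+v_2,\dots,u+v_{k-1}$. Starting from $u+v_1$, use $k$ layers to form
$$\begin{aligned}F&=\min\Big(u+v_1,\dots,u+v_{k-1},\frac w2,\frac w4\Big)\\&=u+\min\Big(v_1,\dots,v_{k-1},\frac{\omega+u-s}2,\frac{\omega-u-s}4\Big).\end{aligned}$$
Two of the $k+1$ terms are multiples of the same quantity $w$, which is why width $k$ suffices. We have $F=u$ on $\partial S$, and $u<F\le u+\omega$ in the interior of $S$. When $|u|>\omega$, we have $F=\psi(u)$, where
$$\psi(u)=\min\Big(u,\frac{\omega+3u}2,\frac{\omega+3u}4\Big).$$

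*Stage 3.* The function $\psi$ is an increasing bijection, equal to the identity on $[-\omega,\omega]$. Two more layers keep $F$ and compute
$$f=x_1^*+\psi^{-1}(F)=x_1^*+\max\Big(F,\frac{2F-\omega}3,\frac{4F-\omega}3\Big).$$

Thus $f(x)=(x_1)_+$ unless the initial point $(u,v)$ is interior to $S$, an event of probability at most $C\omega^k$. On that event, $0\le f-(x_1)_+\le2\omega$. At $x^*$, the difference is at least $\min(\omega/(2k),\omega/8)$.

We have used $1+3(k-1)+k+2=4k$ layers, and further layers copy $f\ge0$. Since $u\ge-2$, all kept quantities are bounded below by a constant. All parameters are therefore bounded by a constant $B_0(k)$. This proves A-3($k$). ∎

## References

[1] Beise, H.-P. and Dias Da Cruz, S., Expressiveness of neural networks having width equal or below the input dimension, arXiv:2011.04923 (2020).

[2] Bolthausen, E. and Kistler, N., On a nonhierarchical version of the generalized random energy model, Annals of Applied Probability, 16 (2006) 1-14.

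[3] Boucheron, S., Lugosi, G. and Massart, P., Concentration inequalities, Oxford University Press (2013).

[4] Brudnyi, Yu. A. and Ganzburg, M. I., On an extremal problem for polynomials in n variables, Mathematics of the USSR-Izvestiya, 7 (1973) 345-356.

[5] Chung, F. R. K., Graham, R. L., Frankl, P. and Shearer, J. B., Some intersection theorems for ordered sets and graphs, Journal of Combinatorial Theory A, 43 (1986) 23-37.

[6] Deng, R., Shen, G. and Xiong, T., Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries, arXiv:2611.15300 (2026).

[7] Fan, J., Gu, Y. and Zhou, W.-X., How do noise tails impact on deep ReLU networks?, arXiv:2203.10418 (2022).

[8] Fukumizu, K., Likelihood ratio of unidentifiable models and multilayer neural networks, Annals of Statistics, 31 (2003) 833-851.

[9] Goldberg, P. W. and Jerrum, M. R., Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning, 18 (1995) 131-148.

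[10] Grillo, M. and Montúfar, G., Most ReLU networks admit identifiable parameters, arXiv:2605.03601 (2026).

[11] Hagiwara, K., On the problem in model selection of neural network regression in overrealizable scenario, Neural Computation, 14 (2002) 1979-2002.

[12] Han, Q. and Wellner, J. A., Robustness of shape-restricted regression estimators: an envelope perspective, arXiv:1805.02542 (2018).

[13] Hanin, B. and Sellke, M., Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278 (2017).

[14] Kuchibhotla, A. K. and Patra, R. K., On least squares estimation under heteroscedastic and heavy-tailed errors, arXiv:1909.02088 (2019).

[15] Montúfar, G., Pascanu, R., Cho, K. and Bengio, Y., On the number of linear regions of deep neural networks, Advances in Neural Information Processing Systems, 27 (2014) 2924-2932.

[16] Rynkiewicz, J., Asymptotic statistics for multilayer perceptron with ReLU hidden units, Neurocomputing, 342 (2019) 16-23.

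[17] van der Vaart, A. W. and Wellner, J. A., Weak convergence and empirical processes, Springer (1996).

[18] Yomdin, Y. and Comte, G., Tame geometry with application in smooth analysis, Lecture Notes in Mathematics 1834, Springer (2004).

[19] Zhang, C., Bengio, S., Hardt, M., Recht, B. and Vinyals, O., Understanding deep learning requires rethinking generalization, ICLR (2017).
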